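# Trust regions with truncated conjugate gradients avoid Morse–Bott saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region method with truncated conjugate gradients (tCG) is a standard algorithm for large nonconvex problems. It does not search for negative curvature, and known saddle avoidance guarantees require a stronger or a randomized subproblem solver. We prove such guarantees for the unmodified, deterministic method, with any stopping exponent $\theta\in(0,1)$. For every smooth Morse function and every real-analytic Morse–Bott function, it converges to a local minimizer from almost every point of a compact sublevel set, provided the maximal radius is small enough. For arbitrary radii, it avoids the strict saddles of almost every cubic perturbation of any $C^3$ function. A version of the latter result holds on Riemannian manifolds.

The center-stable manifold theorem does not apply, because nothing forces the number of inner iterations to stabilize. We replace it with a covering argument in which superlinear convergence outweighs the branching.

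## 1 Introduction

Descent methods are usually only guaranteed to approach critical points, yet in practice they end up at local minimizers. For gradient descent with a small constant step size, this was explained by Lee et al. (2016, 2019) and Panageas and Piliouras (2017): the initial points that lead to a strict saddle form a set of measure zero. Their proofs apply the Center Stable Manifold Theorem (CSMT) to one smooth iteration map.

Practical algorithms test conditions and branch. Muşat and Boumal (2025) proved avoidance for one such method: gradient descent with an Armijo line-search, modified so that the step size is eventually constant along convergent sequences. Only countably many sequences of iteration maps then matter, and the CSMT handles the tail of each. They ask how to treat algorithms with more elaborate conditional logic.

A prominent example is the trust-region method with the tCG solver of Toint (1981) and Steihaug (1983). It branches on curvature, step length, residual size and model quality. Although it uses the Hessian, it can overlook negative curvature. For $f(x)=\frac12(x_1^2-x_2^2)$, there is an open region touching the saddle where tCG stops after one iteration, sees only positive curvature, and moves much closer to the saddle. Existing guarantees therefore alter the solver. We ask whether this is needed:

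> *Does the trust-region method with the standard tCG solver avoid strict saddle points?*

We give a positive answer for Morse functions and for some functions with non-isolated critical points, without changing the algorithm.

### 1.1 Saddle avoidance with trust regions in $\mathbb R^n$

We study the textbook method (Nocedal and Wright, 2006, Algs. 4.1 and 7.2) in exact arithmetic. At a point $x$, write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $m(s)=\langle g,s\rangle+\frac12\langle s,Hs\rangle$.

**Algorithm 1** (Trust regions). *Input:* $x_0$, radii $0<\Delta_0\le\bar\Delta$, $\rho'\in(0,\frac14)$, and $\kappa,\theta\in(0,1)$. For $k=0,1,2,\dots$, with $g,H,m$ taken at $x_k$:

1. If $g=0$, remain at $x_k$ forever.
2. Compute $s_k=\mathrm{tCG}(g,H,\Delta_k)$ and $\rho_k=\big(f(x_k+s_k)-f(x_k)\big)/m(s_k)$.
3. If $\rho_k>\rho'$, accept: $x_{k+1}=x_k+s_k$. Otherwise, reject: $x_{k+1}=x_k$.
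4. If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|s_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise, set $\Delta_{k+1}=\Delta_k$.

**Algorithm 2** ($\mathrm{tCG}(g,H,\Delta)$). Set $v_0=0$, $r_0=g$, $d_0=-g$ and $\tau=\|g\|\min(\kappa,\|g\|^\theta)$. For $j=0,1,2,\dots$:

1. If $\langle d_j,Hd_j\rangle>0$, set $a_j=\|r_j\|^2/\langle d_j,Hd_j\rangle$.
2. If $\langle d_j,Hd_j\rangle\le0$ or $\|v_j+a_jd_j\|\ge\Delta$, return the vector $v_j+td_j$ of norm $\Delta$ with $t>0$. This is a *boundary step of order $j$*.
3. Set $v_{j+1}=v_j+a_jd_j$ and $r_{j+1}=g+Hv_{j+1}$.
4. If $\|r_{j+1}\|\le\tau$, return $v_{j+1}$. This is an *interior step of order $j+1$*.
5. Set $d_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\,d_j$.

**Definition 1.** A critical point $x^*$ is a *strict saddle* if $\nabla^2f(x^*)$ has a negative eigenvalue. It is *Morse–Bott* if the critical points near $x^*$ form a $C^1$ submanifold of dimension $\dim\ker\nabla^2f(x^*)$. The function $f$ is *Morse–Bott* if all its critical points are, and *Morse* if all of them have an invertible Hessian. An algorithm *avoids the strict saddles* if it converges to one only from a null set of initial points.

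Our first result concerns a given cost function. It is the analogue of the classical theorem for small step sizes, and it involves no generic parameter.

**Theorem 1.** *Let $f\colon\mathbb R^n\to\mathbb R$ be $C^\infty$ and Morse, or real analytic and Morse–Bott. Let $\mathcal L$ be a compact sublevel set of $f$. For all $\rho'\in(0,\frac14)$ and $\kappa,\theta\in(0,1)$, there exists $\Delta^*>0$ such that, whenever $0<\Delta_0\le\bar\Delta\le\Delta^*$, Algorithm 1 converges to a local minimizer of $f$ for almost every $x_0\in\mathcal L$.*

The second allows arbitrary radii, for a generic cost function.

**Theorem 2.** *Let $f\colon\mathbb R^n\to\mathbb R$ be $C^3$, and fix any parameters in Algorithm 1. For almost every polynomial $h$ of degree at most three, Algorithm 1 applied to $f+h$ avoids the strict saddles. Moreover, for almost every $x_0$, its iterates are unbounded or converge to a local minimizer of $f+h$.*

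One cannot drop both the restriction on the radius and the genericity of the cost. To see this, we adapt an example of Muşat and Boumal (2025). Take a smooth Morse function on $\mathbb R$ equal to $-x^2/2$ near $0$ and to $x^2/2$ for $|x|\ge2$. If $\Delta_0\ge3$, every $x_0\in(2,3)$ is sent to the strict saddle $0$ in one step.

Both theorems rest on the following result, which needs neither restriction.

**Theorem 3.** *Let $f\colon\mathbb R^n\to\mathbb R$ be $C^3$ and let $\kappa,\theta\in(0,1)$. There is a set $W$ of Hausdorff dimension at most $n-1$ with the following property. For any choice of the other parameters, if the iterates of Algorithm 1 converge to a Morse–Bott strict saddle, then they eventually lie in $W$.*

The range $\theta\in(0,1)$ includes the common choice $\theta=\frac12$. It excludes $\theta=1$, which is also common and which our proof does not cover.

### 1.2 Proof ideas

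Consider iterates converging to a saddle. We first show that eventually all steps are interior and accepted. Thus the outer logic stabilizes on its own.

The inner logic is the real difficulty. The orders of the successive steps form a sequence in $\{1,\dots,n\}$, and there are uncountably many such sequences. A null set for each of them would not be enough. Moreover, the maps $x\mapsto x+v_j(x)$ are generally not differentiable at the saddle, and can have poles arbitrarily close to it.

We use three consequences of the residual test.

- If tCG stops on that test, then $H$ is *uniformly* positive definite on the Krylov space it explored (Lemma 3).
- Interior steps of a given order depend on $x$ in a uniformly Lipschitz way, all the way up to the saddle (Lemma 5).
- The component $u(x)$ of the gradient along the negative eigenspace of the Hessian is multiplied by a CG residual polynomial. That polynomial is at least $1$ on the negative axis. Hence differences in $u$ between two trajectories do not shrink, up to a small error.

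There are $n^k$ possibilities for the first $k$ orders. By the facts above, each one confines the initial point to a layer whose thickness is doubly exponentially small in $k$. This proves Theorem 3.

To return to $x_0$, we follow Muşat and Boumal (2025) and pull $W$ back through a countable family of maps. This requires the *Luzin $N^{-1}$ property*: preimages of null sets are null. We verify it by differentiating CG on a quadratic, where the differential is a reflection times a polynomial in $H$ (Lemma 7).

### 1.3 Extension to the Riemannian case

On a Riemannian manifold $\mathcal M$ with retraction $\mathrm R$, Algorithm 1 uses the Riemannian gradient and Hessian, and the trial point is $\mathrm R_{x_k}(s_k)$ (Absil et al., 2007). Let $\mathcal H$ be a finite-dimensional space of smooth functions on $\mathcal M$ that realizes every 3-jet at every point. For an embedded submanifold of a Euclidean space, the polynomials of degree at most three will do.

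**Theorem 4.** *Let $\mathcal M$ be a real-analytic manifold with a smooth Riemannian metric and a real-analytic retraction. Let $f\colon\mathcal M\to\mathbb R$ be smooth, and fix $\rho',\kappa,\theta$ as above. For almost every $h\in\mathcal H$, there is a null set of radii such that, if $\Delta_0$ and $\bar\Delta$ lie outside it, the Riemannian version of Algorithm 1 avoids the strict saddles of $f+h$.*

### 1.4 Related work

**Asymptotic saddle avoidance.** The approach of Lee et al. (2019) extends to step sizes that vary on a preset schedule (Panageas et al., 2019; Muşat and Boumal, 2026). There, all initial points share one sequence of maps, and each map is close to a linear one near the saddle. Neither holds for tCG. From Muşat and Boumal (2025) we borrow the two-phase organization of the proof and the globalization argument.

**Trust regions and negative curvature.** Second-order guarantees are classical when the subproblem is solved nearly exactly, or when the step competes with a negative curvature direction (Moré and Sorensen, 1983; Conn et al., 2000). Curtis et al. (2021) supplement tCG with a minimum-eigenvalue oracle. Closest to our aim, Dragomir et al. (2026) randomize the subproblem solver and show that the resulting method escapes saddles of Morse functions. These last two works give quantitative guarantees for modified methods. Ours are asymptotic, and to our knowledge they are the first for the standard solver.

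**CG with indefinite matrices.** Rebjock and Boumal (2024) prove superlinear convergence of Algorithm 1 to non-isolated minima, also for $\theta<1$. They show that tCG stops before the nearly zero eigenvalues matter. Our Lemma 2 is a version of that observation which also holds near saddles. Derivatives of CG iterates with respect to the right-hand side were computed by Gratton et al. (2014). We derive the formula we need in Lemma 7.

## 2 An avoidance theorem for branching systems

The following theorem takes the place of the CSMT. Labels record which branch is taken at each iteration.

**Theorem 5.** *Let $U\subset\mathbb R^n$ be bounded and let $u\colon U\to\mathbb R^n$. Consider a collection of sequences $(x_k)_{k\ge0}$ in $U$, each equipped with labels $\ell_k\in\{1,\dots,N\}$. Let $e$ be a unit vector, let $\mu,\Lambda>0$, and let $\eta_k>0$ satisfy $\eta_k^{1/k}\to0$ and $\sum_k\Lambda^k\eta_k\le\mu/2$. Assume:*

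*(A1) $\|u(x)-u(\tilde x)\|\ge\mu\|x-\tilde x\|$ whenever $x,\tilde x\in U$ and $|\langle e,x-\tilde x\rangle|\ge\|x-\tilde x\|/\sqrt2$.*

*(A2) Every sequence satisfies $\|u(x_k)\|\le\eta_k$ for all $k$.*

*(A3) If two sequences have $\ell_k=\tilde\ell_k$, then $\|x_{k+1}-\tilde x_{k+1}\|\le\Lambda\|x_k-\tilde x_k\|$ and*
$$\|u(x_{k+1})-u(\tilde x_{k+1})\|\ge\|u(x_k)-u(\tilde x_k)\|-\eta_k\|x_k-\tilde x_k\|.$$

*Then the initial points of the sequences form a set of Hausdorff dimension at most $n-1$.*

**Remark 1.** Like the CSMT, this rests on a cone condition. However, the coordinate $u$ need not expand, and other directions may expand by the arbitrary factor $\Lambda$. The fast decay of $\eta_k$ absorbs both $\Lambda^k$ and $N^k$.

*Proof.* Take two sequences whose first $k$ labels agree, and let $\delta=\|x_0-\tilde x_0\|$. By (A2) and (A3),
$$\|u(x_0)-u(\tilde x_0)\|\le2\eta_k+\sum_{i<k}\eta_i\Lambda^i\delta\le2\eta_k+\frac\mu2\delta.$$
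If (A1) applies to $x_0,\tilde x_0$, then $\delta\le4\eta_k/\mu$. Otherwise, $\delta$ is at most $\sqrt2$ times the distance between their projections on $e^\perp$.

Cover the projection of $U$ on $e^\perp$ by $O(\eta_k^{1-n})$ cubes of side $\eta_k$. Group the initial points by their cube and their first $k$ labels. This gives $O(N^k\eta_k^{1-n})$ sets, each of diameter $O(\eta_k)$. For every $a>n-1$, the sum of the $a$th powers of the diameters is $O(N^k\eta_k^{a-n+1})$, which tends to zero. ∎

## 3 Truncated CG near a Morse–Bott point

### 3.1 General setup

Let $\mathcal K_j=\operatorname{span}(g,Hg,\dots,H^{j-1}g)$, with $\mathcal K_0=\{0\}$. We say tCG *completes $j$ iterations* if it computes $v_j$. In that case $\|r_i\|>\tau$ for all $i<j$, and the following standard facts hold (Nocedal and Wright, 2006, Ch. 5; Conn et al., 2000, Ch. 5).

- The vectors $r_0,\dots,r_{j-1}$ are an orthogonal basis of $\mathcal K_j$, and $d_0,\dots,d_{j-1}$ are an $H$-orthogonal basis. The matrix $H$ is positive definite on $\mathcal K_j$.
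- We have $v_j\in\mathcal K_j$ and $r_j\perp\mathcal K_j$. If tCG continues, $d_j$ is the unique vector of $-r_j+\mathcal K_j$ that is $H$-orthogonal to $\mathcal K_j$.
- We have $v_j=q_j(H)g$ and $r_j=p_j(H)g$, where
$$p_j(\lambda)=1+\lambda q_j(\lambda)=\prod_{i=1}^j(1-\lambda/\omega_i).\tag{1}$$
The *Ritz values* $\omega_i>0$ are the eigenvalues of the compression of $H$ to $\mathcal K_j$.

The output $s$ of tCG satisfies
$$-m(s)\ge\frac12\|g\|\min\Big(\Delta,\frac{\|g\|}{\|H\|}\Big)\qquad\text{and}\qquad-m(s)\ge\frac{\tau\|s\|}{2\sqrt n}.\tag{2}$$
The first bound is the Cauchy decrease. For the second, each move $td_i$ made by tCG lowers $m$ by at least $t\|r_i\|^2/2$. Also $d_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2$, so $\|d_i\|\le\sqrt n\|r_i\|^2/\tau$. Now sum over the moves.

In Sections 3 and 4, $f$ is $C^3$ and $x^*$ is a Morse–Bott critical point. Fix $\mu>0$ such that the nonzero eigenvalues of $\nabla^2f(x^*)$ have modulus at least $2\mu$. "Near $x^*$" means in a sufficiently small ball around $x^*$. There, $\|H\|\le L$ for some $L$, $\|g\|\le1$ and $\tau=\|g\|^{1+\theta}$. The positive constants $c,C$ may change from line to line. They do not depend on $x$ or $\Delta$, and remain valid when the ball shrinks. Statements about tCG assume $g\ne0$.

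**Lemma 1.** *Let $x$ be near $x^*$, and let $y$ be a critical point closest to $x$.*

*(a) $\|x-y\|\le C\|g\|$ and $|f(x)-f(x^*)|\le C\|g\|^2$.*

*(b) Each eigenvalue of $H$ is at most $-\mu$, at least $\mu$, or of modulus at most $C\|g\|<\mu/2$. The spectral projectors $P_-(x)$ and $P_0(x)$ of the first and third groups are Lipschitz in $x$.*

*(c) $\|P_0g\|\le C\|g\|^2$.*

*(d) If $x^*$ is not a strict saddle, then $f(x)\ge f(x^*)+c\|x-y\|^2$.*

*Proof.* The function $f$ is constant on the critical manifold near $x^*$. The tangent space at $y$ lies in $\ker\nabla^2f(y)$, and equals it because the rank cannot drop locally. Hence $\nabla^2f(y)$ has the same inertia as $\nabla^2f(x^*)$, and $x-y$ is orthogonal to its kernel. Taylor expansion at $y$ gives (a) and (d).

Since $\|H-\nabla^2f(y)\|\le C\|g\|$, Weyl's inequality gives the grouping in (b). Projectors of separated groups of eigenvalues depend smoothly on the matrix. For (c), apply $P_0$ to $g=H(x-y)+O(\|g\|^2)$. ∎

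### 3.2 Ritz values stay away from zero

We first show that the Krylov spaces stay away from the near-kernel of $H$.

**Lemma 2.** *Let $x$ be near $x^*$. If tCG completes $j\ge0$ iterations and $\|r_j\|>\tau$, then $\|Hw\|\ge\frac\mu2\|w\|$ for all $w\in\mathcal K_{j+1}$. In particular, every output satisfies $\|Hs\|\ge\frac\mu2\|s\|$, and interior steps satisfy $\|s\|\le\frac4\mu\|g\|$.*

*Proof.* By induction, the bound holds on $\mathcal K_j$. Thus $\|v_i\|\le\frac2\mu(\|r_i\|+\|g\|)$ for $i\le j$. Lemma 1 and $\|r_i\|>\|g\|^{1+\theta}$ give
$$\|P_0r_i\|\le\|P_0g\|+\|P_0H\|\,\|v_i\|\le C\|g\|^2+C\|g\|\|r_i\|\le C\|g\|^{1-\theta}\|r_i\|.$$
The vectors $r_0,\dots,r_j$ are an orthogonal basis of $\mathcal K_{j+1}$. Near $x^*$, it follows that $\|P_0w\|\le\|w\|/2$ on $\mathcal K_{j+1}$, so $\|Hw\|\ge\mu\|w-P_0w\|\ge\frac\mu2\|w\|$. Every output lies in such a space. For interior steps, $\|Hs\|\le\tau+\|g\|\le2\|g\|$. ∎

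Since $H$ may be indefinite, $\langle w,Hw\rangle$ could still be tiny on $\mathcal K_j$. The residual test rules this out.

**Lemma 3.** *Let $x$ be near $x^*$. Suppose tCG completes $j\ge1$ iterations, and then either returns an interior step or completes one more iteration. Then*
$$\langle w,Hw\rangle\ge\frac{\mu^2}{8L}\|w\|^2\qquad\text{for all }w\in\mathcal K_j.$$
*Consequently, the coefficients of $p_0,\dots,p_j$ are bounded by $C$.*

*Proof.* By Lemma 2, it suffices to show $\|Hw\|^2\le2L\langle w,Hw\rangle$ on $\mathcal K_j$.

Suppose $H$ is positive definite on a subspace $V$ containing $w$, and let $z$ be the orthogonal projection of $Hw$ on $V$. Cauchy–Schwarz for the form $H$ gives $\|z\|^4=\langle w,Hz\rangle^2\le\langle w,Hw\rangle L\|z\|^2$, that is,
$$\|z\|^2\le L\langle w,Hw\rangle.\tag{3}$$
If tCG completes one more iteration, take $V=\mathcal K_{j+1}$. Then $z=Hw$ and we are done.

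Otherwise, $\|r_j\|\le\tau<\|r_{j-1}\|$. Take $V=\mathcal K_j$. Write $w=w'+w''$ with $w'\in\mathcal K_{j-1}$ and $w''=b(v_j-v_{j-1})$. Since $Hw'\in\mathcal K_j$ and $Hw''=b(r_j-r_{j-1})$, the component of $Hw$ orthogonal to $\mathcal K_j$ is $br_j$. Apply (3) to $w''$, and use that $w'$ and $w''$ are $H$-orthogonal:
$$\|br_j\|^2\le\|br_{j-1}\|^2\le L\langle w'',Hw''\rangle\le L\langle w,Hw\rangle.$$
Adding (3) for $w$ proves the inequality. The last claim follows from (1), because $\mathcal K_i\subseteq\mathcal K_j$ for $i\le j$. ∎

For a critical point $y$, let $\nu(y)$ be the number of distinct nonzero eigenvalues of $\nabla^2f(y)$. The next lemma is needed only for Theorem 1.

**Lemma 4.** *Assume $x^*$ is a strict saddle. Let $x$ be near $x^*$, and let $y$ be a critical point closest to $x$. Then tCG completes fewer than $\nu(y)$ iterations.*

*Proof.* Suppose it completes $\nu=\nu(y)$ iterations. List the distinct nonzero eigenvalues of $\nabla^2f(y)$ as $\lambda_1,\dots,\lambda_\nu$, with $\lambda_1\le-\mu$. Set
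$$w=\prod_{i=2}^\nu(H-\lambda_iI)\,g\in\mathcal K_\nu.$$
Each eigenvalue of $H$ outside the third group of Lemma 1(b) is within $C\|g\|$ of some $\lambda_i$. With Lemma 1(c), this gives $\|(H-\lambda_1I)w\|\le C\|g\|^2$.

By (1), the component of $w$ orthogonal to $\mathcal K_{\nu-1}$ is $\pm r_{\nu-1}$ times the product of the Ritz values of $\mathcal K_{\nu-1}$. Lemma 3 gives $\|w\|\ge c\|g\|^{1+\theta}$. (If $\nu=1$, then $w=g$.) Therefore
$$\langle w,Hw\rangle\le\big(-\mu+C\|g\|^{1-\theta}\big)\|w\|^2<0,$$
contradicting positive definiteness on $\mathcal K_\nu$. ∎

### 3.3 Comparing two interior steps

Below, $\|p\|$ is the largest modulus of a coefficient of the polynomial $p$. Tildes denote quantities computed at $\tilde x$.

**Lemma 5.** *Let $x,\tilde x$ be near $x^*$ with $\|\tilde g\|\le\|g\|$, and let $\delta=\|x-\tilde x\|$. Suppose tCG returns interior steps $s,\tilde s$ of the same order $j$, with residual polynomials $p,\tilde p$. Then*
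$$\|s-\tilde s\|\le C\delta\qquad\text{and}\qquad\|p-\tilde p\|\le C\delta/\|g\|^{1+\theta}.$$

*Proof.* Every polynomial $\varphi$ of degree at most $n$ satisfies
$$\|\varphi(H)g-\varphi(\tilde H)\tilde g\|\le C\|\varphi\|\delta.\tag{4}$$
Write $p=1+\lambda q$ and $\tilde p=1+\lambda\tilde q$. Let $\varphi=q-\tilde q$, and set $w=\varphi(H)g\in\mathcal K_j$ and $\tilde w=\varphi(\tilde H)\tilde g\in\tilde{\mathcal K}_j$.

Expand $\varphi=\sum_{i<j}b_ip_i$, so that $w=\sum_{i<j}b_ir_i$. These residuals are orthogonal and longer than $\tau$, so $|b_i|\le\|w\|/\tau$. By Lemma 3,
$$\|\varphi\|\le C\|w\|/\tau.\tag{5}$$

We have $Hw=r_j-\tilde p(H)g$ and $\langle w,r_j\rangle=\langle\tilde w,\tilde r_j\rangle=0$. Hence
$$\langle w,Hw\rangle=\langle w,\tilde r_j-\tilde p(H)g\rangle+\langle\tilde w-w,\tilde r_j\rangle.$$
By (4), the first term is at most $C\delta\|w\|$. Since $\|\tilde r_j\|\le\tilde\tau\le\tau$, the second is at most $C\|\varphi\|\delta\tau\le C\delta\|w\|$. Lemma 3 now gives $\|w\|\le C\delta$.

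The bound on $p-\tilde p$ follows from (5). The bound on $s-\tilde s=w+\tilde q(H)g-\tilde q(\tilde H)\tilde g$ follows from (4). ∎

## 4 Sequences that converge to a saddle

This section proves Theorem 3. For $x$ near $x^*$ and small $s$, write $x^+=x+s$, $g^+=\nabla f(x^+)$ and $E(x,s)=g^+-g-Hs$. Since the Hessian is Lipschitz near $x^*$,
$$|f(x^+)-f(x)-m(s)|\le C(\|g\|+\|s\|)\|s\|^2,\qquad\|E(x,s)\|\le C(\|g\|+\|s\|)\|s\|,\tag{6}$$
$$\|E(x,s)-E(\tilde x,\tilde s)\|\le C\big(\|g\|+\|s\|+\|\tilde g\|+\|\tilde s\|\big)\big(\|x-\tilde x\|+\|s-\tilde s\|\big).\tag{7}$$
For (7), use $E(x,s)=\int_0^1(\nabla^2f(x+ts)-H)s\,dt$. The gradient terms on the right are superfluous in $\mathbb R^n$. We keep them so that the proofs also apply on manifolds.

### 4.1 The radius stabilizes

**Lemma 6.** *Suppose the iterates of Algorithm 1 converge to $x^*$ and $g_k=\nabla f(x_k)$ never vanishes. Then, for all large $k$, the step $s_k$ is interior and accepted.*

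*Proof.* All claims below are for large $k$. The gaps $\gamma_k=f(x_k)-f(x^*)$ are nonnegative and nonincreasing, and $\gamma_k\le C\|g_k\|^2$.

*Short steps are very successful.* Fix $A>0$. If $\|s_k\|\le A\|g_k\|$, then (2) gives $-m(s_k)\ge c_A\|s_k\|^2$. By (6), from an index depending on $A$,
$$\|s_k\|\le A\|g_k\|\quad\Longrightarrow\quad\rho_k>3/4.\tag{8}$$
In particular, a rejection requires $\Delta_k>\|g_k\|$. So the first accepted step at or after iteration $k$ exists, and uses a radius at least $\min(\Delta_k,\|g_k\|/4)$. Its Cauchy decrease yields
$$\gamma_k\ge c\|g_k\|\min(\Delta_k,\|g_k\|).\tag{9}$$

*Accepted steps are short.* Let $s_k$ be accepted. The second bound in (2) gives $c\|g_k\|^{1+\theta}\|s_k\|\le\gamma_k$, so $\|s_k\|\le C\|g_k\|^{1-\theta}$ is small. Lemma 2 and (6) then give
$$\|g_{k+1}\|\ge\tfrac\mu4\|s_k\|-\|g_k\|.$$
If $\|s_k\|\ge\frac8\mu\|g_k\|$, then $\|g_{k+1}\|\ge\frac\mu8\|s_k\|$. Also $\Delta_{k+1}\ge\|s_k\|/4$. By (9),
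$$c\|s_k\|^2\le\gamma_{k+1}\le\gamma_k\le C\|g_k\|^2.$$
Hence there is a constant $A\ge8/\mu$ such that all accepted steps satisfy $\|s_k\|\le A\|g_k\|$.

*Rejections stop.* Suppose $s_k$ is rejected and $s_{k+1}$ is accepted. By (8) with $4A$, we have $\|s_k\|>4A\|g_k\|$. Thus $s_k$ is a boundary step by Lemma 2, and $\Delta_{k+1}=\|s_k\|/4>A\|g_k\|$. At the same point with a smaller radius, tCG again returns a boundary step. So $\|s_{k+1}\|>A\|g_{k+1}\|$, a contradiction.

Therefore all late steps are accepted and satisfy $\|s_k\|\le A\|g_k\|$. By (8), the radii are eventually nondecreasing. Since $s_k\to0$, the steps are eventually interior. ∎

### 4.2 Proof of Theorem 3

Let $x^*$ be a Morse–Bott strict saddle, and let $U$ be a small open ball around it. Consider all sequences in $U$ such that each $x_{k+1}-x_k$ is an interior tCG step at $x_k$. Label each step by its order. We apply Theorem 5 with $N=n$ and
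$$u(x)=P_-(x)\nabla f(x).$$

*Condition (A1).* Let $e$ be a unit eigenvector of $\nabla^2f(x^*)$ with eigenvalue at most $-2\mu$. For $x,\tilde x\in U$,
$$u(x)-u(\tilde x)=P_-(x)(g-\tilde g)+\big(P_-(x)-P_-(\tilde x)\big)\tilde g.$$
This differs from $P_-(x^*)\nabla^2f(x^*)(x-\tilde x)$ by at most $C\operatorname{diam}(U)\|x-\tilde x\|$. Taking the inner product with $e$ gives (A1) for small $U$.

*One step.* Let $s$ be an interior step at $x$ with residual polynomial $p$. Then $\|s\|\le C\|g\|$ and $g^+=p(H)g+E(x,s)$. By (1), $p\ge1$ on the negative axis, so
$$\|p(H)z\|\ge\|P_-(x)z\|\qquad\text{for all }z.\tag{10}$$
The residual test therefore gives
$$\|u(x)\|\le\|g\|^{1+\theta}\qquad\text{and}\qquad\|g^+\|\le C\|g\|^{1+\theta}.\tag{11}$$
Moreover,
$$u(x^+)=p(H)u(x)+\xi,\qquad\xi=P_-(x)E(x,s)+\big(P_-(x^+)-P_-(x)\big)g^+,\tag{12}$$
and $\|\xi\|\le C\|g\|^2$.

Along our sequences, the step at $x^+$ is interior too, so (11) holds there. This improves the bound on $u(x)$. With $\beta=\min(\theta,1-\theta)>0$,
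$$\|u(x)\|\le\|u(x^+)\|+\|\xi\|\le C\|g\|^{(1+\theta)^2}+C\|g\|^2\le C\|g\|^{1+\theta+\beta}.\tag{13}$$

*Two steps of the same order.* Let $x,\tilde x$ be points of two of our sequences, carrying the same label. Assume $\|\tilde g\|\le\|g\|$ and set $\delta=\|x-\tilde x\|$. Lemma 5 gives
$$\|x^+-\tilde x^+\|\le\Lambda\delta\tag{14}$$
for a constant $\Lambda$. Writing $u=u(x)$ and $\tilde u=u(\tilde x)$, we obtain from (12)
$$u(x^+)-u(\tilde x^+)=p(H)(u-\tilde u)+\big(p(H)-\tilde p(\tilde H)\big)\tilde u+(\xi-\tilde\xi).$$
We bound the three terms in turn.

- Since $(I-P_-(x))(u-\tilde u)=(P_-(x)-P_-(\tilde x))\tilde u$, inequality (10) shows that the first has norm at least $\|u-\tilde u\|-C\|g\|\delta$.
- By Lemma 5 and (13), the second has norm at most $C\delta\|g\|^{-1-\theta}\|\tilde g\|^{1+\theta+\beta}\le C\|g\|^\beta\delta$.
- The third has norm at most $C\|g\|\delta$. For the part involving $E$, use (6), (7) and Lemma 5. The other part of $\xi$ is a product of two factors, each of size $O(\|g\|)$ and each changing by $O(\delta)$.

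Altogether,
$$\|u(x^+)-u(\tilde x^+)\|\ge\|u(x)-u(\tilde x)\|-C\|g\|^\beta\delta.\tag{15}$$

*Conditions (A2) and (A3).* Let $\varepsilon=\sup_U\|\nabla f\|$. For small $U$, (11) gives $\|g^+\|\le\|g\|^{1+\theta/2}$, so $\|\nabla f(x_k)\|\le\varepsilon^{(1+\theta/2)^k}$. By (11), (14) and (15), conditions (A2) and (A3) hold with
$$\eta_k=C\varepsilon^{\beta(1+\theta/2)^k}.$$
We have $\eta_k^{1/k}\to0$, and $\sum_k\Lambda^k\eta_k\le\mu/2$ once $U$ is small enough. By Theorem 5, the set $W_U$ of initial points of these sequences has dimension at most $n-1$.

*Conclusion.* By Lindelöf's lemma, countably many such balls $U$ cover the set $S$ of Morse–Bott strict saddles. Let $W$ be the union of $S$ and the corresponding sets $W_U$. The set $S$ is a countable union of submanifolds of positive codimension, so $W$ has dimension at most $n-1$.

Suppose the iterates converge to a point of $S$. If some gradient vanishes, they have reached that point. Otherwise, by Lemma 6, they eventually move by interior steps inside one of the balls $U$, and from then on they lie in $W_U$. ∎

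## 5 Global saddle avoidance

### 5.1 Verifying the Luzin $N^{-1}$ property

Let $K=[g,Hg,\dots,H^{j-1}g]$. Wherever $K^\top HK$ is invertible, define
$$v_j=-K(K^\top HK)^{-1}K^\top g,\qquad\Pi=K(K^\top HK)^{-1}K^\top H,\qquad d_j=-(I-\Pi)(g+Hv_j).$$
For $j=0$, take $v_0=0$ and $\Pi=0$. These rational functions of $(g,H)$ agree with the vectors of Algorithm 2 whenever it computes them. The matrix $\Pi$ is the $H$-orthogonal projector on $\mathcal K_j$.

Every accepted step is produced by one of the *branches*
$$\Phi_j(x)=x+v_j\quad(1\le j\le n),\qquad\Phi_{j,\Delta}(x)=x+v_j+td_j\quad(0\le j<n).$$
The second is defined where, in addition, $\|v_j\|<\Delta$ and $d_j\ne0$, and $t$ is the positive root of $\|v_j+td_j\|=\Delta$. Each branch is $C^1$ on an open set. Its differential at $x$ depends only on $\Delta$ and the jet $(g,H,T)$, where $T=\nabla^3f(x)$.

**Lemma 7.** *There are nonzero polynomials $\Psi_0,\dots,\Psi_n$ on the space of jets such that:*

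*(a) If $\Psi_j(g/\Delta,H,\Delta T)\ne0$, then each of $\Phi_j$ and $\Phi_{j,\Delta}$ that is defined at $x$ has an invertible differential there.*

*(b) If the symmetric matrix $A$ has more than $j$ distinct nonzero eigenvalues, then $z\mapsto\Psi_j(Az,A,0)$ is not identically zero.*

*Proof.* Replacing $f$ by $z\mapsto f(x+\Delta z)/\Delta^2$ reduces (a) to the case $\Delta=1$. Fix $j$ and drop it from $v_j$ and $d_j$.

*Construction of $\Psi_j$.* Let $M(t)$ be the differential of $x\mapsto x+v+td$ at fixed $t$, so that $\mathrm D\Phi_j=M(0)$. For $j<n$, let
$$J(t)=\det\begin{pmatrix}M(t)&d\\(v+td)^\top&0\end{pmatrix}.$$
Suppose $\mathrm D\Phi_{j,1}(x)[\dot x]=0$ with $\dot x\ne0$. Then $M(t)\dot x+\dot t\,d=0$, where $\dot t$ is the derivative of $t$ along $\dot x$. The step $v+td$ has constant norm and derivative $-\dot x$, so $\langle v+td,\dot x\rangle=0$. Hence $J(t)=0$.

Let $t_\pm$ be the complex roots of $Q(t)=1$, where $Q(t)=\|v\|^2+2t\langle v,d\rangle+t^2\|d\|^2$. The product $J(t_+)J(t_-)$ is symmetric in $t_\pm$. It is therefore a rational function of the jet, as is $\det M(0)$. Turn each of these two into a polynomial by multiplying it with powers of $\det(K^\top HK)$ and, for the former, of $\|d\|^2$. Let $\Psi_j$ be their product. For $j=n$, keep only the factor coming from $\det M(0)$. Then (a) holds.

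*The differential on a quadratic.* Consider a jet $(g,A,0)$. Write $v=q(A)g$, $p=1+\lambda q$ and $r=p(A)g$. A variation $\dot x$ induces $\dot g=A\dot x$ and a variation $\dot q$. Thus
$$M(0)\dot x=p(A)\dot x+w,\qquad w=\dot q(A)g\in\mathcal K_j.$$
For each fixed polynomial $\varphi$ of degree less than $j$, we have $\langle\varphi(A)g,p(A)g\rangle=0$. Differentiating gives $\langle\varphi(A)g,A(2p(A)\dot x+w)\rangle=0$. Therefore $w=-2\Pi p(A)\dot x$, and
$$M(0)=(I-2\Pi)\,p(A).\tag{16}$$
Note that $I-2\Pi$ is its own inverse and fixes $d$.

*Proof of (b).* We first find $g$ in the range of $A$ for which $K^\top AK$ and $M(0)$ are invertible, $d\ne0$, and $J$ is not the zero polynomial.

If $j=0$, any nonzero $g$ works: $M(t)=I-tA$ and $J(t)=-t\|g\|^2+O(t^2)$.

If $j\ge1$, take unit eigenvectors $e_1,\dots,e_{j+1}$ of $A$ for distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_{j+1}$. Let $V$ be their span, and let $A^{-1}$ denote the inverse of $A$ on $V$. Set
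$$g=e_1+\dots+e_j+\epsilon e_{j+1}.$$
At $\epsilon=0$, the matrix $K^\top AK$ is invertible, $p=\prod_{i\le j}(1-\lambda/\lambda_i)$ and $v=-A^{-1}g$. Take $\epsilon\ne0$ small. By continuity, $\langle v,A^{-1}g\rangle\ne0$, and $p$ is nonzero at all eigenvalues of $A$ except possibly $\lambda_1,\dots,\lambda_j$.

For $i\le j$, test $r\perp\mathcal K_j$ with $\varphi=\prod_{l\le j,\,l\ne i}(\lambda-\lambda_l)$:
$$\varphi(\lambda_i)p(\lambda_i)+\epsilon^2\varphi(\lambda_{j+1})p(\lambda_{j+1})=0.$$
So $p(\lambda_i)\ne0$ as well, and $M(0)$ is invertible by (16).

Next, $\langle d,r\rangle=-\|r\|^2\ne0$. Both $d$ and $A^{-1}r$ lie on the line of $V$ that is $A$-orthogonal to $\mathcal K_j$. Hence $d=bA^{-1}r$ with $b\ne0$. By (16), $M(0)^{-1}d=bA^{-1}g$, and so
$$J(0)=-b\,\det M(0)\,\langle v,A^{-1}g\rangle\ne0.$$

Now replace $g$ by $\sigma g$ with $\sigma>0$. This leaves $M(t)$ unchanged and multiplies $J$ by $\sigma^2$, while $t_\pm$ become the roots of $Q(t)=\sigma^{-2}$. Since $J$ has finitely many roots, $\Psi_j(\sigma g,A,0)\ne0$ for all but finitely many $\sigma$. This proves (b). Taking $A=\operatorname{diag}(1,\dots,n)$ shows that $\Psi_j\ne0$ for $j<n$.

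*The case $j=n$.* Here $\Phi_n$ is Newton's map, with differential $\dot x\mapsto H^{-1}T[\dot x,H^{-1}g]$. This is invertible at $x=0$ for $f(x)=\sum_i(x_i+\frac i2x_i^2+\frac16x_i^3)$, where $K^\top HK$ is invertible too. Thus $\Psi_n\ne0$. ∎

### 5.2 From local to global

Call an accepted step *singular* if the branch producing it has a singular differential at the current iterate. All radii used by Algorithm 1 lie in the countable set
$$\mathcal D=\{2^i\Delta_0,\ 2^i\bar\Delta:i\in\mathbb Z\}\cap(0,\bar\Delta].$$

**Lemma 8.** *Let $f$ be $C^3$ and let $\mathcal N$ be a null set. The initial points whose iterates converge to a Morse–Bott strict saddle, and take singular steps only from points of $\mathcal N$, form a null set.*

*Proof.* Restrict each branch, with $\Delta\in\mathcal D$, to the open set where its differential is invertible. This gives countably many local diffeomorphisms, so preimages of null sets under them are null. By Theorem 3, the iterates reach the null set $W\cup\mathcal N$. Until they first do, they move only by these maps. Hence $x_0$ lies in one of countably many iterated preimages of $W\cup\mathcal N$. ∎

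**Lemma 9.** *Let $f$ be $C^3$ and Morse–Bott. If the iterates of Algorithm 1 are bounded, they converge to a local minimizer or to a strict saddle.*

*Proof.* Modifying $f$ outside a ball containing all iterates and trial points, we may assume that it is bounded below with bounded Hessian. Under these assumptions, a trust-region method with $\rho'>0$ and Cauchy decrease satisfies $\nabla f(x_k)\to0$ (Nocedal and Wright, 2006, Thm. 4.6).

Let $x^*$ be an accumulation point. It is critical, and $\gamma_k=f(x_k)-f(x^*)$ decreases to zero. We use the length argument of Absil et al. (2005). For $x_k$ near $x^*$, Lemma 1(a) and (2) give $\gamma_k-\gamma_{k+1}\ge c\gamma_k^{(1+\theta)/2}\|x_{k+1}-x_k\|$. By concavity,
$$\|x_{k+1}-x_k\|\le C\big(\gamma_k^{(1-\theta)/2}-\gamma_{k+1}^{(1-\theta)/2}\big).$$
This also holds if $\gamma_k=0$, since no step is then accepted. Summing from an iterate close enough to $x^*$ shows that the sequence stays near $x^*$ and has finite length. Thus it converges to $x^*$. Conclude with Lemma 1(d). ∎

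*Proof of Theorem 2.* Apply Sard's theorem to the gradient, varying the linear part of $h$. It shows that $f+h$ is Morse for almost every $h$.

For fixed $x$, the map sending $h$ to the jet $(g,H,T)$ of $f+h$ at $x$ is affine and onto. So for each $x$, $j$ and $\Delta\in\mathcal D$, we have $\Psi_j(g/\Delta,H,\Delta T)\ne0$ for almost every $h$. By Fubini's theorem, for almost every $h$, the set $\mathcal N$ of points $x$ where one of these countably many functions vanishes is null. By Lemma 7(a), singular steps occur only from $\mathcal N$. Lemmas 8 and 9 finish the proof. ∎

*Proof of Theorem 1.* The iterates stay in $\mathcal L$, so Lemma 9 applies. It remains to find a null set $\mathcal N$ that contains the starting point of every singular step of every sequence converging to a saddle.

Let $Z$ be the compact set of critical points in $\mathcal L$. It has finitely many components, each consisting entirely of minimizers or entirely of strict saddles. Let $L$ bound $\|\nabla^2f\|$ on $\mathcal L$. Consider an iterate $x$ with radius $\Delta\le\Delta^*$.

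*Far from critical points.* If $\|g\|>L\Delta$, then tCG returns $-\Delta\hat g$ with $\hat g=g/\|g\|$. The differential of this branch is $I-\frac{\Delta}{\|g\|}(I-\hat g\hat g^\top)H$, which is invertible. Otherwise, by Lemma 1(a) and compactness, $x$ is within distance $R\Delta$ of $Z$, for a constant $R$ independent of $\Delta$.

*Near minimizers.* Let $Y$ be a component of minimizers. By Lemma 1(d), there is $a>0$ such that $f>f(Y)$ wherever $0<\operatorname{dist}(\cdot,Y)\le2a$, and no saddle lies in that region. Let $b>f(Y)$ be the minimum of $f$ where $a\le\operatorname{dist}(\cdot,Y)\le2a$.

If $\Delta^*\le a$, the iterates cannot leave the set $\{\operatorname{dist}(\cdot,Y)<a,\ f<b\}$. For small $\Delta^*$, this set contains all points within $R\Delta^*$ of $Y$. So a sequence converging to a saddle takes singular steps only within distance $R\Delta$ of the saddles in $Z$.

*Near saddles.* For small $\Delta^*$, Lemma 4 and compactness show that such a step has order $j<\nu(y)$, where $y\in Z$ is a saddle closest to $x$. For a saddle $y$ and $j<\nu(y)$, define
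$$\psi_{y,j,\Delta}(z)=\Psi_j\big(\Delta^{-1}\nabla f(y+\Delta z),\ \nabla^2f(y+\Delta z),\ \Delta\nabla^3f(y+\Delta z)\big).$$
As $\Delta\to0$, this converges with all derivatives, uniformly on compact sets, to $\Psi_j(Az,A,0)$ with $A=\nabla^2f(y)$. By Lemma 7(b), the limit is a nonzero polynomial. One of its partial derivatives, possibly of order zero, is a nonzero constant. Hence, for all small $\Delta$, the function $\psi_{y,j,\Delta}$ has no zero of infinite order in the ball $\|z\|\le R$.

Suppose $f$ is smooth and Morse. There are finitely many pairs $(y,j)$, so one $\Delta^*$ works for all. The finite-order zeros of a smooth function $\psi$ form a null set, because each lies on one of the hypersurfaces $\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\ne0\}$. Let $\mathcal N$ consist of the points $y+\Delta z$ with $\|z\|\le R$ and $\psi_{y,j,\Delta}(z)=0$, over all these pairs and all $\Delta\in\mathcal D$.

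Suppose instead that $f$ is real analytic and Morse–Bott. Choose one saddle $y\in Z$ maximizing $\nu(y)$. For $j<\nu(y)$ and all small $\Delta$, the function $\psi_{y,j,\Delta}$ is analytic on $\mathbb R^n$ and not identically zero. Its zero set is therefore null. Define $\mathcal N$ as before, using this $y$ and all $z\in\mathbb R^n$.

In both cases, $\mathcal N$ has the required property by Lemma 7(a), and Lemma 8 concludes the proof. ∎

### 5.3 The Riemannian case

*Proof of Theorem 4.* By parametric transversality, $f+h$ is Morse for almost every $h\in\mathcal H$.

*Local part.* Near a saddle $x^*$, use normal coordinates and a smooth orthonormal frame that agrees with the coordinate frame at $x^*$. The gradient and Hessian become a smooth vector $g(x)$ and a smooth symmetric matrix $H(x)$. Moreover, $\mathrm Dg(x^*)=H(x^*)$ is invertible. Lemma 1 holds with $y=x^*$ and $P_0=0$. Lemmas 2, 3 and 5 concern only the pair $(g,H)$, so they hold unchanged.

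The point $x^+=\mathrm R_x(s)$ is smooth in $(x,s)$ and equals $x$ at $s=0$. Taylor expansion gives the first bound in (6). It also gives
$$g(x^+)-g(x)-H(x)s=B_1(x)[g(x),s]+B_2(x,s)[s,s]$$
with smooth bilinear coefficients $B_1,B_2$. This implies the rest of (6) and (7). Section 4 uses nothing else about the update, so Theorem 3 holds for these saddles.

*Global part.* Fix $x$ and a branch, now composed with the retraction. The covariant derivative of the Hessian at $x$ is a symmetric tensor $T$ plus a curvature term linear in $g$. So the differential of the branch at $x$ depends only on $(g,H,T,\Delta)$, which ranges over the same open set $\Omega$ as in $\mathbb R^n$. Since $\mathrm R$ is analytic, the subset of $\Omega$ where the differential is singular is locally the zero set of an analytic function. In each connected component of $\Omega$, this subset is therefore null or everything.

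Each component contains a point with $\Psi_j(g/\Delta,H,\Delta T)\ne0$. It then contains the whole curve $(\sigma g,H,T/\sigma,\sigma\Delta)$, $0<\sigma\le1$, along which the Euclidean differential is constant and invertible. As $\sigma\to0$, the step and the curvature contribution tend to zero. Since $\mathrm{DR}(x,0)[\dot x,\dot s]=\dot x+\dot s$, the differential of the branch tends to the Euclidean one. Hence the singular subset of $\Omega$ is null.

The map $h\mapsto(g,H,T)$ is affine and onto. By Fubini's theorem in charts, for almost every $h$ there is a null set $\mathcal B$ of radii outside which all branches have an invertible differential almost everywhere. If $\Delta_0$ and $\bar\Delta$ lie outside $\bigcup_{i\in\mathbb Z}2^i\mathcal B$, the proof of Lemma 8 applies. ∎

## 6 Perspectives

Our results leave three questions open.

- **The exponent $\theta=1$.** Inequality (13) places the unstable component of the gradient well below the tolerance $\tau$. For $\theta=1$, the two can be comparable, and the error term in (15) need not decay. We do not know whether Theorem 3 holds in that case.
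- **Degenerate saddles.** Without the Morse–Bott condition, convergence need not be superlinear, and our proof that the radius stabilizes breaks down. Does Theorem 3 hold for all strict saddles?
- **A given cost on a manifold.** Theorem 1 uses that the differential of each branch is an algebraic function of the jet. A general retraction does not preserve this, so a Riemannian version needs another argument.
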